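# Quasi-likelihood inference for autoregressive random sums of positive variables: Gaussian limits without contraction or a finite mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debaly, Marchand and Montoro Girona proved asymptotic normality of the exponential quasi-maximum likelihood estimator in a softplus autoregression for random sums. They assumed a contraction condition, four moments and independent sites. We obtain the same limit under weaker conditions that require none of these. With multiplicative errors, no moment of the observations is needed if the autoregressive coefficients share a sign. If the errors also have a regular density, a moment of order $1+\varepsilon$ suffices for arbitrary nonzero coefficients. When positive coefficients are followed by negative ones, and the covariates are bounded and mixing, we determine the limit for coefficients of every size. It is always Gaussian, and its covariance is nonsingular if and only if the observations have a finite mean. If the mean is infinite, the ratios of the coefficients converge faster than $T^{-1/2}$, at an explicit rate that is optimal for exponential summands. The other parameters then behave as if these ratios were known.

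**Keywords:** heavy tails, quasi-likelihood estimation, random sums, softplus link, superconsistency.

## 1 Introduction

Ecological surveys often report a total, such as wood growth or catch weight, over a number of individuals that changes each year. Debaly, Marchand and Montoro Girona (2022), hereafter DMM, model such totals at $K$ sites. The conditional mean of one individual is a softplus function of covariates and of $p$ past sample averages, whose coefficients $\alpha_1,\dots,\alpha_p$ may have either sign. Their Theorem 2 gives consistency and asymptotic normality of the exponential quasi-maximum likelihood estimator (EQMLE). It assumes $\sum_j|\alpha_j|<1$ and, for normality, independent sites and finite fourth moments. These conditions can fail for persistent series, as Section 4 illustrates.

For linear GARCH models with positive coefficients, Berkes, Horváth and Kokoszka (2003) and Francq and Zakoïan (2004) dispense with moments of the observations. They use the fact that a sum of positive terms dominates each term. With both signs, large terms can cancel, and Francq and Zakoïan (2010) show that this makes the likelihood estimator inconsistent in the LARCH model. Aknouche and Francq (2021) study general positive series under contraction.

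Softplus count models were introduced by Weiß, Zhu and Hoshiyar (2022). For a class containing softplus autoregressions, Debaly and Zotsa-Ngoufack (2026) prove Berry–Esseen bounds for another estimating equation, using at least nine moments. The closest heavy-tailed result we know is due to Lu and Zhu (2026). They treat softplus models of order $(1,1)$ whose conditional variance is proportional to the mean. They prove asymptotic normality of the Poisson QMLE when the stationary mean is finite, and do not cover an infinite mean.

We first extend the theorem of DMM by replacing moments of the regressors with moments of their ratio to the linear predictor. We then go beyond the finite-mean case. Rare cancellations among large lagged values turn out to carry infinite information on the ratios $\alpha_j/\alpha_1$. The outcome resembles threshold autoregression, where the threshold is superconsistent and does not affect the other estimates (Chan, 1993), although our regression function is analytic. The proofs use the consistency argument of Wald (1949), peeling (van de Geer, 2000), and Doeblin's condition in a random environment (Kifer, 1996).

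Section 2 gives the model and a supporting stability result. The limit theorems are in Section 3, and Section 4 applies them to explicit models. Assumptions, lemmas and proofs are collected in Section 5.

## 2 Models and stability results

The number $K$ of sites is fixed. For $k=1,\dots,K$ and $t\in\mathbb Z$, let

$$Y_{k,t}=\sum_{l=1}^{n_{k,t}}\zeta_{l,k,t},\qquad Z_{k,t}=\frac{Y_{k,t}}{n_{k,t}},\qquad U_{k,t}=(Z_{k,t-1},\dots,Z_{k,t-p})^\top ,\tag{2.1}$$

where $n_{k,t}\ge1$. Given the past, $n_{k,t}$ and the covariates $X_{k,t}\in\mathbb R^m$, the positive summands have mean

$$\lambda_{k,t}=\phi_\delta(\eta_{k,t}),\qquad \eta_{k,t}=\omega_k+\alpha^\top U_{k,t}+\beta^\top X_{k,t},\qquad \phi_\delta(x)=\log(1+\delta+e^x),\tag{2.2}$$

with $\delta>0$. The relative error is $\xi_{k,t}=Z_{k,t}/\lambda_{k,t}$.

**Note 2.1 (Multiplicative errors).** Theorem 2 specifies only the conditional mean. The finer results use three further assumptions. Under (M.1), the pairs $(n_{k,t},\xi_{k,t})$ are independent of the past and of the covariates. Under (M.2), $\xi_{k,t}$ has a regular positive density. Under (M.3), the covariates are bounded. Independent Gamma summands of fixed shape, with bounded i.i.d. counts, fit (M.1) and (M.2).

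**Note 2.2 (Delayed negative feedback).** Define

$$\mathcal A=\{\alpha\in\mathbb R^p:\ \alpha_1,\dots,\alpha_q>0>\alpha_{q+1},\dots,\alpha_p\ \text{ for some }1\le q<p\}.$$

Recent growth is then beneficial and older growth is costly. The sizes of the coefficients are unrestricted.

**Theorem 1.** *Assume (M.1)–(M.3) and (ST.1) of Section 5, and let $\alpha\in\mathcal A$. Then (2.1)–(2.2) has a stationary solution, unique in law. It is uniformly mixing at a geometric rate, and $\mathbb E\lambda_{k,0}^\nu<\infty$ for some $\nu>0$ and all $k$.*

For Poisson counts, in contrast, a large $\alpha_1$ causes transience despite a fixed $\alpha_2<0$ (Costa, Maillard and Muraro, 2024). Multiplicative noise persists at high levels, where it can trigger a collapse. Related criteria based on Lyapunov exponents are given by Cline and Pu (2004).

## 3 Estimation and asymptotic properties

The true parameter $\theta_0=(\delta,\omega_1,\dots,\omega_K,\alpha^\top,\beta^\top)^\top$ lies in a compact set $\Theta$ on which the first coordinate is positive. Write $\lambda_{k,t}(\theta)$ for (2.2) evaluated at $\theta$. The EQMLE $\hat\theta_T$ minimizes over $\Theta$

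$$r_T(\theta)=\frac1T\sum_{k=1}^K\sum_{t=1}^T\Big(\frac{Y_{k,t}}{\lambda_{k,t}(\theta)}+n_{k,t}\log\lambda_{k,t}(\theta)\Big).$$

Put $d_{k,t}=\nabla\log\lambda_{k,t}(\theta_0)$, $\sigma_{k,t}=n_{k,t}(1-\xi_{k,t})d_{k,t}$ and

$$J=\sum_k\mathbb E\big[n_{k,0}d_{k,0}d_{k,0}^\top\big],\qquad V=\sum_{k,k'}\mathbb E\big[\sigma_{k,0}\sigma_{k',0}^\top\big].$$

Our integrability conditions involve

$$R_{k,t}=1+\frac{|U_{k,t}|+|X_{k,t}|}{1+|\eta_{k,t}|},\qquad G_{k,t}=n_{k,t}\big\{1+\xi_{k,t}+\log^+\min(1/\xi_{k,t},\lambda_{k,t})\big\}.$$

Consistency uses $\mathbb EG_{k,0}<\infty$. Normality uses $\mathbb E[G_{k,0}R_{k,0}^2]<\infty$ and a square-integrable score.

**Theorem 2.** *Under (C.1)–(C.3) of Section 5, $\hat\theta_T\to\theta_0$ almost surely. If (AN.1)–(AN.3) also hold, then*

$$\sqrt T(\hat\theta_T-\theta_0)\Rightarrow\mathcal N(0,J^{-1}VJ^{-1}).\tag{3.1}$$

**Corollary 1.** *Consider a stationary solution satisfying (M.1), with $\mathbb E|X_{k,0}|^2<\infty$ for all $k$. Then (C.2) holds. Condition (AN.3) holds in each of the following cases:*

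1. *$\mathbb EZ_{k,0}^2<\infty$ for all $k$;*
2. *the $\alpha_j$ are all positive or all negative;*
3. *(M.2) holds, no $\alpha_j$ vanishes, and $\mathbb EZ_{k,0}^{1+\varepsilon}<\infty$ for some $\varepsilon>0$ and all $k$.*

**Note 3.1 (Comparison with DMM).** The hypotheses of DMM imply our (C.1), (C.2), (AN.2) and (AN.3). Indeed, $G\le n(1+\xi+\log^+\lambda)$ and $|d|\le CR\le C(1+|U|+|X|)$, and their counts are independent of the past. Their first moments therefore give (C.2). Their fourth moments, with their square-integrable conditional variance of $Y/\lambda$, give (AN.3). We state identification directly, in (C.3) and (AN.1), because the conclusion requires it. For example, when $\alpha=0$ and $\beta=0$, only $\delta+e^{\omega_k}$ is identified.

To treat an infinite mean, define

$$\mu(x)=\sum_k\mathbb E\min(x,\lambda_{k,0}),\qquad \Psi(r)=r^2\mu(1/r),$$

and let $\rho_T$ solve $T\Psi(\rho_T)=1$. If some $\mathbb EZ_{k,0}$ is infinite, then $\mu(x)\to\infty$ and $\rho_T=o(T^{-1/2})$. The error in the coefficient ratios is measured by

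$$\hat b_T=\alpha_1\hat\alpha/\hat\alpha_1-\alpha .$$

Let $Q$ be the matrix of the map $(\delta',\omega',s,\beta')\mapsto(\delta',\omega',s\alpha,\beta')$, where $s$ is a scalar. Its range is the submodel in which the ratios are known. With bounded covariates $Q^\top d_{k,0}$ is bounded, so we may define

$$J_*=\sum_k\mathbb E\big[n_{k,0}Q^\top d_{k,0}d_{k,0}^\top Q\big],\qquad V_*=\sum_k\mathbb E\big[Q^\top\sigma_{k,0}\sigma_{k,0}^\top Q\big].$$

**Theorem 3.** *Assume (M.1)–(M.3), (C.3) and (AN.1).*

*(a) Let $\alpha\in\mathcal A$, assume (ST.1), and consider the solution of Theorem 1. If every $\mathbb EZ_{k,0}$ is finite, then (3.1) holds with a nonsingular covariance. Otherwise $\hat b_T=O_{\mathbb P}(\rho_T)$ and*

$$\sqrt T(\hat\theta_T-\theta_0)\Rightarrow\mathcal N\big(0,\,QJ_*^{-1}V_*J_*^{-1}Q^\top\big),\tag{3.2}$$

*where the covariance has a kernel of dimension exactly $p-1$.*

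*(b) Let $\alpha$ have nonzero entries, with $\alpha_1>0$ and at least one negative entry. Consider a jointly stationary, geometrically strongly mixing solution with $\mathbb E\lambda_{k,0}^\nu<\infty$ for some $\nu>0$ and all $k$. Assume (M.4) and $\mu(x)\ge cx^{1-\kappa}$ for $x\ge1$, where $c>0$ and $0<\kappa<1$. Then (3.2) holds, and $\hat b_T=O_{\mathbb P}(T^{-1/(1+\kappa)+\varepsilon})$ for every $\varepsilon>0$.*

**Note 3.2 (Optimality of the rate).** Take independent exponential summands in case (a), and let $b_T=o(\rho_T)$ have first coordinate zero. Generate samples under $\alpha$ and $\alpha+b_T$ from the same covariates and initial values. The total variation distance between their laws tends to zero, as we prove at the end of Section 5. Thus no procedure distinguishes the ratios on a scale smaller than $\rho_T$.

## 4 Application

### 4.1 First-order models

Take $p=1$, a constant count $n$, independent exponential summands, and bounded stationary ergodic covariates with $\omega_k+\beta^\top X_{k,t}\ge0$. For $\alpha_1>0$ we have $Z_t>\alpha_1\xi_tZ_{t-1}$. A fourth moment therefore requires

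$$\alpha_1^4(1+1/n)(1+2/n)(1+3/n)<1 .$$

For $n=1$ this forces $\alpha_1<0.452$. For $\alpha_1=0.9$, the upper end of the estimates reported by DMM, it fails whenever $n\le13$.

A stationary ergodic sequence of Lipschitz maps admits a stationary ergodic solution if its mean log-Lipschitz constant is negative and the image of one point has a logarithmic moment (Elton, 1990). Here the Lipschitz constant is at most $|\alpha_1|\xi_t$. For $n=1$, Corollary 1 therefore covers $0<|\alpha_1|<\exp(-\mathbb E\log\xi_0)\approx1.781$.

### 4.2 Higher-order models

Assume (M.1), $\mathbb E|X_{k,0}|^2<\infty$ and $\sum_j\alpha_j^+<1$. For a stationary solution, iterate the inequality

$$Z_t\le\xi_t\Big(C+C|X_t|+\sum_j\alpha_j^+Z_{t-j}\Big).$$

The term carrying the initial values tends to zero in probability. The remaining series converges in $L^{1+\varepsilon}$ once $\|\xi_0\|_{1+\varepsilon}\sum_j\alpha_j^+<1$. The moment in case 3 of Corollary 1 is thus automatic on the contraction region of DMM.

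Next consider the solution of Theorem 1. Since $\phi_\delta(x)>x$, a finite mean is impossible if $\sum_j\alpha_j\ge1$ and $\omega_k+\beta^\top\mathbb EX_{k,0}\ge0$. The singular limit (3.2) then applies, for instance at $\alpha=(1.2,-0.1)$.

The exponent of the rate can approach one. Put $\pi=\mathbb P(\xi_0\ge1)$ and suppose $\Lambda:=\alpha_1-\sum_{j\ge2}|\alpha_j|-1>1/\pi$. If $Z_{t-1}$ is large enough and is the largest entry of $U_t$, then $\xi_t\ge1$ implies $Z_t\ge\Lambda Z_{t-1}$. Iterating gives $\mathbb P(Z_0>x)\ge cx^{-\kappa}$ for $x\ge1$, with $\kappa=\log(1/\pi)/\log\Lambda$. By Jensen's inequality $\mu(x)\ge cx^{1-\kappa}$, so $\hat b_T=O_{\mathbb P}(T^{-1/(1+\kappa)})$.

## 5 Proofs for the main results

We omit the indices $k,t$ when possible. An unindexed sum runs over $k\le K$ and $t\le T$. The norm $|\cdot|$ is Euclidean, and the positive constants $c,C$ may change from line to line. Theorem 2 uses the following assumptions.

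- **(C.1)** Each process $(Y_{k,t},n_{k,t},X_{k,t})_t$ is stationary and ergodic. There is a filtration $(\mathcal F_{k,t})_t$, to which $(Y_{k,t},n_{k,t},X_{k,t+1})$ is adapted, with $\mathbb E[n_{k,t}(\xi_{k,t}-1)\mid\mathcal F_{k,t-1}]=0$.
- **(C.2)** $\mathbb EG_{k,0}<\infty$ for all $k$.
- **(C.3)** If $\theta\in\Theta$ and $\lambda_{k,0}(\theta)=\lambda_{k,0}$ a.s. for all $k$, then $\theta=\theta_0$.
- **(AN.1)** $\theta_0$ is interior to $\Theta$. If $h^\top d_{k,0}=0$ a.s. for all $k$, then $h=0$.
- **(AN.2)** Either the sites are independent, or they are jointly stationary and ergodic and (C.1) holds with a common filtration.
- **(AN.3)** $\mathbb E[G_{k,0}R_{k,0}^2]<\infty$ and $\mathbb E|\sigma_{k,0}|^2<\infty$ for all $k$.

For the other results, put $B=n(1+\xi+|\log\xi|)$, so that $G\le B$.

- **(M.1)** The observations are adapted to a filtration $(\mathcal F_t)$ that contains the whole covariate path. The $K$ pairs $(n_{k,t},\xi_{k,t})$ are mutually independent and jointly independent of $\mathcal F_{t-1}$. Their laws do not depend on $t$, and $\mathbb E[\xi\mid n]=1$, $\mathbb EB^2<\infty$.
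- **(M.2)** Each $\xi_{k,0}$ has a continuous, strictly positive density $f$ on $(0,\infty)$, with $\sup_y y(1+y)^2f(y)<\infty$.
- **(M.3)** The covariates are bounded.
- **(M.4)** $\mathbb EB_{k,0}^3<\infty$ for all $k$.
- **(ST.1)** The joint covariate process is stationary and uniformly mixing at a geometric rate.

Under (M.1)–(M.2), both identification conditions hold if $\alpha\ne0$ and no $X_{k,0}$ is carried by an affine hyperplane. Indeed, $U$ has a positive density on $(0,\infty)^p$ given the covariates. Linear independence of distinct exponentials, also over affine coefficients, then gives the claim.

### 5.1 The general theorem

Set $\ell(u)=n\{\xi(e^u-1)-u\}$ and $u(\theta)=\log\{\lambda/\lambda(\theta)\}$. Then

$$L(\theta):=T\{r_T(\theta)-r_T(\theta_0)\}=\sum\ell(u(\theta)).$$

Let $g(\delta,x)=\log\phi_\delta(x)$. Uniformly for $\delta$ in compact subsets of $(0,\infty)$,

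$$|\partial_\delta^i\partial_x^jg(\delta,x)|\le C(1+|x|)^{-j},\qquad1\le i+j\le3.\tag{5.1}$$

For $x\le0$, this holds because $\phi_\delta\asymp1$, its derivatives are bounded, and those involving $x$ are $O(e^x)$. For $x\ge0$, write $\phi_\delta=x+\log\{1+(1+\delta)e^{-x}\}\asymp1+x$. Then $\partial_x\phi_\delta$ is bounded and all other derivatives are $O(e^{-x})$. We also have $\partial_xg\ge c/(1+|x|)$ on each half-line $[x_0,\infty)$.

**Lemma 1.** *For all $\theta\in\Theta$, $\ell(u(\theta))\ge-CG$. If $\theta_0$ is interior, put*

$$H=n\{\xi dd^\top+(1-\xi)\nabla^2\log\lambda(\theta_0)\},\qquad \mathcal R(h)=\ell(u(\theta_0+h))-h^\top\sigma-\tfrac12h^\top Hh .$$

*For $h$ in a fixed small ball, $|\mathcal R(h)|\le CG|h|^3R^3$ when $|h|R\le1/2$. In all cases,*

$$\mathcal R(h)\ge-CG|h|^2R^2\min(1,|h|R).\tag{5.2}$$

*Proof.* The quantity $Z/\lambda(\theta)+\log\lambda(\theta)$ is at least $\log Z$, and also at least $-C$. Subtracting $\xi+\log\lambda$ gives the first claim.

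If $|h|R\le1/2$, the predictor moves by at most $(1+|\eta|)/2$ between $\theta_0$ and $\theta_0+h$. By (5.1), the derivatives of $u$ of order $j=1,2,3$ are bounded by $CR^j$ on this segment, and $|u|\le C$. Taylor's formula gives the two-sided bound. If $|h|R>1/2$, combine the first claim with $|\sigma|\le CGR$ and $|H|\le CGR^2$. $\square$

**Proof of the consistency part of Theorem 2.** The loss $\ell(u(\theta))$ is continuous in $\theta$ and has an integrable lower bound. Its conditional mean is $\mathbb E[n\mid\mathcal F_{k,t-1}](e^u-1-u)$. By (C.3), $\sum_k\mathbb E\ell(u(\theta))\in(0,\infty]$ for $\theta\ne\theta_0$.

By monotone convergence, each such $\theta$ has a neighbourhood $\mathcal V$ with $\sum_k\mathbb E\inf_{\mathcal V}\ell(u(\cdot))>0$. Finitely many of these cover $\{\theta\in\Theta:|\theta-\theta_0|\ge\varepsilon\}$. By the ergodic theorem, applied at each site, $L$ is almost surely eventually positive on this set. Since $L(\hat\theta_T)\le0$, consistency follows. $\square$

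**Proof of the normality part of Theorem 2.** The scores are square-integrable martingale differences. A stationary ergodic sequence of this kind obeys the central limit theorem (Billingsley, 1961). Applying it jointly, or site by site, gives $T^{-1/2}\sum\sigma\Rightarrow\mathcal N(0,V)$. Moreover $T^{-1}\sum H\to J$, which is positive definite by (AN.1).

By dominated convergence, $\mathbb E[GR^2\min(1,rR)]\to0$ as $r\to0$. Let $\hat h=\hat\theta_T-\theta_0$. Consistency, the ergodic theorem and (5.2) give

$$0\ge L(\hat\theta_T)\ge\hat h^\top\sum\sigma+\tfrac T2\hat h^\top J\hat h-o_{\mathbb P}(T|\hat h|^2).$$

Hence $\hat h=O_{\mathbb P}(T^{-1/2})$. Put $h^*=-J^{-1}T^{-1}\sum\sigma$. Since $\mathbb ER^2<\infty$, we have $\max_{t\le T}R_t=o(\sqrt T)$ almost surely. Lemma 1 then yields $\sum\mathcal R(h^*)=o_{\mathbb P}(1)$. The inequality $L(\hat\theta_T)\le L(\theta_0+h^*)$ becomes

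$$T(\hat h-h^*)^\top J(\hat h-h^*)\le o_{\mathbb P}(1),$$

which proves (3.1). $\square$

### 5.2 Cancellations and stability

The next lemma does not require stationarity.

**Lemma 2.** *Assume (M.1)–(M.2). Let $v\in\mathbb R^p$ satisfy $\min_j|v_j|\ge v_->0$.*

*(i) Let $v_0$ be a function of the covariates and $0<\nu<1$. For $1\le j\le p$,*

$$\mathbb E\Big[(1+\xi_{t-j})^2\Big(\frac{Z_{t-j}}{|v_0+v^\top U_t|}\Big)^\nu\ \Big|\ \mathcal F_{t-j-1}\Big]\le C(\nu,v_-).$$

*(ii) If $\alpha\in\mathcal A$ and $v_1,\dots,v_q>0$, then $\Sigma=\sum_{j\le q}v_jZ_{t-j}$ has, given $\mathcal F_{t-q-1}$, a density at most $C/y$ at $y>0$.*

*Proof.* (i) Put $S^{(i)}=v_0+\sum_{l\ge i}v_lZ_{t-l}$ and

$$M_i=\frac{|S^{(i+1)}|+|v_i|Z_{t-i}}{|S^{(i)}|}=\frac{|y|+\xi_{t-i}}{|y+\xi_{t-i}|},\qquad y=\frac{S^{(i+1)}}{v_i\lambda_{t-i}}.$$

Here $y$ is $\mathcal F_{t-i-1}$-measurable. We have $M_i\le3$ unless $y<0$ and $\xi_{t-i}\in[|y|/2,2|y|]$. On that interval $(1+x)^2f(x)\le C/|y|$, and the integral of $(3|y|/|x+y|)^\nu$ is at most $C|y|$. Therefore

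$$\mathbb E[(1+\xi_{t-i})^2M_i^\nu\mid\mathcal F_{t-i-1}]\le C.$$

Telescoping gives $|v_j|Z_{t-j}/|S^{(1)}|\le M_1\cdots M_j$. Now condition successively on $\mathcal F_{t-2},\dots,\mathcal F_{t-j-1}$.

(ii) Given $\mathcal F_{t-q-1}$, the values $Z_{t-q},\dots,Z_{t-1}$ are smooth functions of the independent variables $x_j=\log\xi_{t-j}$, $j\le q$. They are nondecreasing in each $x_j$, because only $\alpha_1,\dots,\alpha_{q-1}$ act within this block. Hence $\partial\Sigma/\partial x_j\ge v_jZ_{t-j}$.

If $\Sigma\in[y,y+l]$, some $j$ has $\partial\Sigma/\partial x_j\ge y/q$. With the other coordinates fixed, these two conditions confine $x_j$ to a set of measure at most $ql/y$, by monotonicity. The density of $x_j$ is bounded, so the conditional probability of $\Sigma\in[y,y+l]$ is at most $Cl/y$. $\square$

**Proof of Corollary 1.** We have $G\le B$ and $|\sigma|\le CBR$, with $B$ independent of $R$. So (C.2) holds, and it suffices to prove $\mathbb ER^2<\infty$.

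Case 1 is immediate. In case 2, $|U|\le C|\alpha^\top U|\le C(1+|\eta|+|X|)$, which is the GARCH argument recalled in Section 1. In case 3, take $\varepsilon<1$ and write

$$\Big(\frac{Z_{t-j}}{1+|\eta_t|}\Big)^2\le\lambda_{t-j}^{1+\varepsilon}(1+\xi_{t-j})^2\Big(\frac{Z_{t-j}}{|\eta_t|}\Big)^{1-\varepsilon}.$$

By Lemma 2(i), the mean is at most $C\,\mathbb E\lambda^{1+\varepsilon}\le C\,\mathbb EZ^{1+\varepsilon}$. $\square$

From now on (M.1)–(M.3) hold. Write $S_t=\alpha^\top U_t$, and fix $C_1\ge1$ such that $|\lambda_t-S_t^+|\le C_1$. For every $\varepsilon>0$,

$$2C_1<\lambda_t<\varepsilon|U_t|\quad\Longrightarrow\quad0<S_t\le2\varepsilon|U_t|.\tag{5.3}$$

**Proof of Theorem 1.** Fix the covariate path and one site. We first show that, whatever $U_1$, the law of $U_{5p+1}$ dominates $c$ times Lebesgue measure on $[1,2]^p$. The constant will not depend on the path.

Call $t$ *active* if $\lambda_t\ge\varepsilon|U_t|$, and *quiet* if $Z_{t-1},\dots,Z_{t-q}\le1/\varepsilon$. For $t>p$, the event on the left of (5.3) has probability at most $C\sqrt\varepsilon$, by Lemma 2(i). If $\lambda_t\le2C_1$ for $p<t\le p+q$, then $p+q+1$ is quiet unless one of these $q$ errors exceeds $1/(2C_1\varepsilon)$. For a small fixed $\varepsilon\le1/2$, some time in $[p+1,p+q+1]$ is therefore active or quiet with probability at least $1/2$. Let $t$ be the first such time.

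At a quiet time $\lambda_t\le C$, so $Z_t$ has density at least $c$ on $[1,2]$. A value in $[1,2]$ makes the next time quiet as well.

At an active time, put $\vartheta=|\alpha_{q+1}|/(2|\alpha|_1)$, where $|\alpha|_1=\sum_j|\alpha_j|$, and require

$$Z_{t+i}/\lambda_t\in[N\vartheta^i,2N\vartheta^i],\qquad0\le i\le q .$$

For $1\le i\le q$, the earlier requirements give $S_{t+i}\ge(\alpha_iN-|\alpha|/\varepsilon)\lambda_t$. Since $\lambda_t\ge\log(1+\delta)$, a large fixed $N$ ensures $\lambda_t\le\lambda_{t+i}\le C\lambda_t$. Each requirement thus has conditional probability at least $c$.

Next let $0\le i<q$, and suppose $Z_{t+q+1},\dots,Z_{t+q+i}\in[1,2]$. Then

$$S_{t+q+1+i}\le|\alpha|_1(2N\vartheta^{i+1}\lambda_t+2)-|\alpha_{q+1}|N\vartheta^i\lambda_t=2|\alpha|_1 .$$

So the next value also lies in $[1,2]$ with probability at least $c$, and $t+2q+1$ is quiet with probability at least $c$. In either case a quiet time is reached by $p+3q+2\le4p$. Keeping all later values in $[1,2]$ proves the minorization.

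Given the covariates, the sites have independent transitions, so the joint chain satisfies such a minorization too. It forgets its initial state in total variation at a uniform geometric rate. Sending the starting time to $-\infty$ gives a unique law for the trajectory given the covariates. This law is measurable in the covariate path and commutes with the shift. Existence, stationarity and uniqueness follow.

Given $\mathcal F_0$, the law of the trajectory after time $2j$ is within $Ce^{-cj}$ of the law obtained by restarting from a fixed state at time $j$. The latter depends only on $(X_t)_{t\ge j}$. The conditional law of the trajectory up to time $0$ depends only on $(X_t)_{t\le0}$. The uniform mixing coefficient at lag $2j$ is therefore at most $2Ce^{-cj}$ plus that of the covariates at lag $j$.

Finally, $1+|U_{5p+1}|\le\Xi(1+|U_1|)$ with $\Xi=C\prod_{t=1}^{5p}(1+\xi_t)$. By the minorization and the Cauchy–Schwarz inequality,

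$$\mathbb E[(1+|U_{5p+1}|)^\nu\mid\mathcal F_0]\le C+\{(1-c)\,\mathbb E\Xi^{2\nu}\}^{1/2}(1+|U_1|)^\nu .$$

The coefficient is below one for small $\nu$. A chain started at a fixed point thus has bounded $\nu$-th moments, and Fatou's lemma transfers the bound to the stationary law. $\square$

### 5.3 Infinite information

We now work under the hypotheses of Theorem 3. Let $\tau=0$ in case (a), and fix any $\tau\in(0,1/2)$ in case (b). Near $\theta_0$ we use the coordinates

$$\theta(a,b)=\big(\delta+a_\delta,\ \omega+a_\omega,\ (1+a_0)(\alpha+b),\ \beta+a_\beta\big),\qquad b_1=0,$$

with $a=(a_\delta,a_\omega,a_0,a_\beta)$. Thus $\theta(a,0)=\theta_0+Qa$. We write $u(a,b)$ and $L(a,b)$ accordingly, and put

$$S(b)=(\alpha+b)^\top U,\qquad R(b)=1+\frac{|U|}{1+|S(b)|}.$$

By (M.3), $R(0)\asymp R$, and below $R$ stands for $R(0)$.

We can write $\log\lambda(\theta(a,b))=\Gamma(a,S(b))$, where $\Gamma$ also depends on $k$ and $X$. By (5.1) and (M.3), for small $a$,

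$$|\partial_a^i\partial_s^j\Gamma(a,s)|\le C(1+|s|)^{-j},\qquad1\le i+j\le3.\tag{5.4}$$

The function $\Psi(r)=r\sum_k\mathbb E\min(1,r\lambda)$ satisfies $cr^2\le\Psi(r)\le Kr$ and $\Psi(\gamma r)\le\gamma\Psi(r)$ for $r,\gamma\in(0,1]$.

**Lemma 3.** *We have $\mathbb ER<\infty$. There is $r_0>0$ such that, for $|b|\le r_0$ and $0<x\le1$,*

$$\sum_k\mathbb E\min\{1,xR(b)\}^2\le Cx^{-\tau}\Psi(x).\tag{5.5}$$

*If $\mu(\infty)=\infty$, then, for $r/2\le|b|\le r\le r_0$,*

$$\sum_k\mathbb E\min\{1,u(0,b)^2\}\ge c\,\Psi(r).\tag{5.6}$$

*Proof. Upper bounds.* Take $\nu\in(0,1)$ with $\mathbb E\lambda^\nu<\infty$. Since $Z_{t-j}/(1+|S_t|)\le Z_{t-j}^\nu(Z_{t-j}/|S_t|)^{1-\nu}$, Lemma 2(i) gives $\mathbb ER<\infty$. Choose $r_0\le\min(1,\min_j|\alpha_j|/2)$. In case (b), (5.5) follows from Lemma 2(i) and

$$\min\Big\{1,\frac{xZ_{t-j}}{1+|S_t(b)|}\Big\}^2\le\Big(\frac{xZ_{t-j}}{|S_t(b)|}\Big)^{1-\tau}(1+\xi_{t-j})\min(1,x\lambda_{t-j}).$$

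In case (a), write $S_t(b)=\Sigma-D$, with $D=\sum_{j>q}|\alpha_j+b_j|Z_{t-j}$. Then $R(b)\le C+CD/(1+|S(b)|)$, which is bounded when $|S(b)|\ge D/2$. By Lemma 2(ii), the density of $S_t(b)$ given $\mathcal F_{t-q-1}$ is at most $C/D$ on $(-D/2,D/2)$. The conditional mean of $\min\{1,xR(b)\}^2$ is thus at most

$$Cx^2+\frac CD\int_{\mathbb R}\min\Big(1,\frac{xD}{1+|s|}\Big)^2ds\le Cx^2+Cx\min(1,xD).$$

Since $\mathbb E\min(1,xD)\le C\,\mathbb E\min(1,x\lambda)$, this proves (5.5).

*Lower bound, step 1: active times carry half of the truncated mean.* Put $\chi(y)=\min(1,ry)$ and $\mathcal E_t=\{\lambda_t>2C_1,\ \lambda_t\ge\varepsilon|U_t|\}$, with $\varepsilon\le p^{-1/2}$. On the event on the left of (5.3), considering the largest entry of $U_t$ gives

$$\chi(\lambda_t)\le C\sqrt\varepsilon\sum_j\chi(Z_{t-j})\,(Z_{t-j}/|S_t|)^{1/2}.$$

By Lemma 2(i), the right side has mean at most $C\sqrt\varepsilon\,\mathbb E\chi(\lambda)$. The event $\{\lambda_t\le2C_1\}$ contributes at most $2C_1r$, which is $o(\Psi(r)/r)$ because $\mu(\infty)=\infty$. Fixing first $\varepsilon$ and then $r_0$ small, we obtain

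$$\sum_k\mathbb E[\chi(\lambda_t)\mathbf 1_{\mathcal E_t}]\ge\Psi(r)/(2r).\tag{5.7}$$

*Step 2: an active time can be followed by a cancellation.* Let $q+1$ be the first lag with a negative coefficient. For small $\vartheta>0$, the point $y_j=\vartheta^{|j-q-1|}$, $2\le j\le p$, satisfies

$$\sum_{j=l+1}^p\alpha_{j-l}y_j>0\quad(1\le l<p),\qquad\sum_{j=2}^p\alpha_jy_j<0.$$

In the first sums, the dominant term is $j=q+1$ if $l\le q$, and $j=l+1$ otherwise. In the last sum it is $j=q+1$. By rescaling, there is a closed ball $\mathcal O\subset(0,\infty)^{p-1}$ on which the first sums exceed $|\alpha|/\varepsilon+2$ and the last is below $-1$.

Condition on $\mathcal F_{t-1}$, assume $\mathcal E_t$, and set $y_j=Z_{t+p-j}/\lambda_t$ for $1\le j\le p$. If $(y_2,\dots,y_p)\in\mathcal O$, then $S_{t+p-l}\ge2\lambda_t$ for $1\le l<p$, so $\lambda_t\le\lambda_{t+p-l}\le C\lambda_t$. By (M.2), the vector $(y_2,\dots,y_p)$ has density at least $c$ on $\mathcal O$.

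Given such a vector, $S_{t+p}=\lambda_t(\alpha_1y_1+\sum_{j\ge2}\alpha_jy_j)$ has density at least $c/\lambda_t$ on $[0,\lambda_t]$. This is because the corresponding values of $y_1$ lie in a fixed compact subset of $(0,\infty)$.

*Step 3: a cancellation is informative.* Put $\Delta=b^\top U_{t+p}=\lambda_t\sum_{j\ge2}b_jy_j$, which does not involve $y_1$. For small $r_0$ we have $|\Delta|\le\lambda_t/4$ on $\mathcal O$. Also $|\Delta|\ge cr\lambda_t$ on at least half of $\mathcal O$, uniformly in $b$, since the excluded part lies in a thin slab.

The set of $s$ with $0\le\min(s,s+\Delta)\le1+|\Delta|$ is an interval of length $1+|\Delta|$ inside $[0,\lambda_t]$. On it, the lower bound on $\partial_xg$ gives

$$|\Gamma(0,s+\Delta)-\Gamma(0,s)|\ge c|\Delta|/(1+|\Delta|).$$

Integrating over this interval yields at least $c\Delta^2/\{\lambda_t(1+|\Delta|)\}$. Integrating next over $\mathcal O$,

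$$\mathbb E[\min\{1,u_{t+p}(0,b)^2\}\mid\mathcal F_{t-1}]\ge c\,r\chi(\lambda_t)\mathbf 1_{\mathcal E_t}.$$

Together with (5.7), this proves (5.6). $\square$

Let $A_T=1$ in case (a), and $A_T=T^{4p\tau}\log T$ in case (b).

**Lemma 4.** *Suppose $\mu(\infty)=\infty$. For $A\ge1$ and $T\ge3$, with probability at least $1-C/A$,*

$$L(0,b)\ge cT\Psi(|b|)\quad\text{for all }|b|\le r_0\text{ with }T\Psi(|b|)\ge AA_T .$$

*Proof. Truncation.* Minimizing over $u$, and applying $\log y\le y$ to $y=\xi e^u/2$, give respectively

$$\ell(u)\ge-B,\qquad n\xi e^u\le2\ell(u)+CB.\tag{5.8}$$

Put $\bar\ell(u)=\min\{\ell(u),e^{u_1}B\}$ for a constant $u_1\ge1$. By (5.8), both $|\bar\ell|$ and the Lipschitz constant of $\bar\ell$ are at most $CB$. For $|u|\le u_1$ we have $\bar\ell(u)=\ell(u)$, whose mean is $(e^u-1-u)\mathbb En$.

The variable $\min\{\inf_{|u|\ge u_1}\ell(u),e^{u_1}B\}$ is at least $-B$ and increases to infinity with $u_1$. By monotone convergence, for $u_1$ large,

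$$\mathbb E\bar\ell(u)\ge c\min(1,u^2)\qquad\text{for all }u\in\mathbb R.\tag{5.9}$$

By (5.4), we may also take $u_1$ so large that $|b|R\le1/2$ implies $|u(0,b)|\le u_1$.

*One shell.* Consider $r/2<|b|\le r\le r_0$ with $T\Psi(r)\ge1$, so that $r\ge1/(KT)$. Let $I=\mathbf 1_{\{rR\le1/2\}}$ and $w=\min(1,rR)$. Let $\sigma^\alpha$ be the block of $\sigma$ corresponding to $\alpha$, and define

$$F(b)=\bar\ell(u(0,b))-b^\top\sigma^\alpha I .$$

Taylor's formula and (5.4) give $|F(b)|\le CBw^2$. The linear term is centred. So (M.1), (5.9) and (5.6) give $\sum_k\mathbb EF(b)\ge c_1\Psi(r)$ for a constant $c_1>0$.

Let $b,b'$ lie in the shell, with $|b-b'|\le\gamma r$ and $\gamma\le1$. By (5.4) and the bounds on $\bar\ell$,

$$|F(b)-F(b')|\le O(b'):=CB\big[\gamma r^2R^2I+\min\{1,\gamma rR(b')\}(1-I)\big].$$

Since $1-I\le4w^2$, we have $O(b')\le CBw^2$. The Cauchy–Schwarz inequality and (5.5) also give

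$$\sum_k\mathbb EO(b')\le C\gamma r^{-\tau}\Psi(r)+C\big\{(\gamma r)^{-\tau}\Psi(\gamma r)\,r^{-\tau}\Psi(r)\big\}^{1/2}\le C\gamma^{1/4}r^{-\tau}\Psi(r).$$

Take $\gamma=c_2r^{4\tau}$, with $c_2$ so small that this is at most $c_1\Psi(r)/2$. Cover the shell by at most $Cr^{-4(p-1)\tau}$ balls of radius $\gamma r$ centred in it. On the ball centred at $b'$,

$$L(0,b)\ge\sum\{F(b')-O(b')\}-r\Big|\sum\sigma^\alpha I\Big|.\tag{5.10}$$

The first sum has mean at least $c_1T\Psi(r)/2$. By (5.5), each of its terms has second moment at most $Cr^{-\tau}\Psi(r)$.

We use two covariance inequalities (Doukhan, 1994). If $W,W'$ are measurable with respect to $\sigma$-fields with uniform mixing coefficient $\varphi$ and strong mixing coefficient $\mathsf a$, then

$$|\mathrm{Cov}(W,W')|\le2\varphi^{1/2}\|W\|_2\|W'\|_2,\qquad|\mathrm{Cov}(W,W')|\le8\mathsf a^{1/3}\|W\|_3\|W'\|_3 .$$

In case (a), the first inequality bounds the variance of the first sum in (5.10) by $CT\Psi(r)$. In case (b), use Cauchy–Schwarz for lags up to $C\log T$, and the second inequality with (M.4) for longer lags. The variance is then at most $CTr^{-\tau}\Psi(r)\log T$.

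The second sum in (5.10) is a martingale, and $\mathbb E\,r^2|\sum\sigma^\alpha I|^2\le CTr^{-\tau}\Psi(r)$. By Chebyshev's inequality and a union bound over the balls, $L(0,b)\ge c_1T\Psi(r)/8$ on the whole shell, except with probability at most $CA_T/\{T\Psi(r)\}$.

*All shells.* Sum these probabilities over $r=2^{-i}r_0$ with $T\Psi(r)\ge AA_T$. Since $\Psi(r/2)\le\Psi(r)/2$, the total is at most $C/A$. $\square$

The last lemma separates the ratios from the other parameters.

**Lemma 5.** *Almost surely, for all large $T$ and all $(a,b)$ in a fixed neighbourhood of zero,*

$$|L(a,b)-L(a,0)-L(0,b)|\le C|a|\,\{L(0,b)^++T|b|\}.$$

*Proof.* Put $w=\min(1,|b|R)$, $u_a=u(a,0)$, $u_b=u(0,b)$ and $z=u(a,b)-u_a-u_b$. Treating the cases $|b|R\le1/2$ and $|b|R>1/2$ separately, (5.4) and (5.8) give

$$|u_a|\le C|a|,\qquad|z|\le C|a|w,\qquad|e^{u_b}-1|\le Cw(1+e^{u_b}),\qquad\ell(u_b)^-\le CBw .$$

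We have the identity

$$\ell(u(a,b))-\ell(u_a)-\ell(u_b)=n\xi\big\{(e^{u_a}-1)(e^{u_b}-1)+e^{u_a+u_b}(e^z-1)\big\}-nz .$$

Its absolute value is at most $C|a|w(B+n\xi e^{u_b})$. By (5.8) and the bound on $\ell(u_b)^-$, this is at most

$$C|a|\{Bw+\ell(u_b)^+\}\le C|a|\{\ell(u_b)+C'Bw\}.$$

Sum over $k$ and $t$. Since $\mathbb E[BR]<\infty$, the ergodic theorem gives $\sum Bw\le|b|\sum BR\le CT|b|$ for large $T$. $\square$

**Proof of Theorem 3.** Theorem 2 gives consistency. Suppose first that all means are finite in case (a). Divide (5.5) by $x^2$ and let $x\to0$ to obtain $\mathbb ER^2\le C\mu(\infty)<\infty$. Thus (AN.3) holds, and (3.1) follows. Under (M.1),

$$V=\sum_k\mathbb E[n^2(1-\xi)^2]\,\mathbb E[dd^\top],$$

which is positive definite by (M.2) and (AN.1). Since $Q$ is injective, the same reasoning shows that $J_*$ and $V_*$ are always positive definite.

Now suppose $\mu(\infty)=\infty$. In case (b), take $\tau$ so small that $(A_T/T)^{1/(1+\kappa)}=o(T^{-1/2})$. In both cases, $T\Psi(|b|)=O(A_T)$ then implies $|b|=o(T^{-1/2})$.

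Write $\hat\theta_T=\theta(\hat a,\hat b)$, so that $\hat b=\hat b_T$. Since $L(\hat a,\hat b)\le L(\hat a,0)$ and $\hat a\to0$, Lemma 5 gives, for large $T$,

$$L(0,\hat b)^+\le CT|\hat a||\hat b|.\tag{5.11}$$

Combining this with Lemma 4,

$$T\Psi(|\hat b|)\le\max\{O_{\mathbb P}(A_T),\ CT|\hat a||\hat b|\}.\tag{5.12}$$

If the second bound applies, then $|\hat b|\le C|\hat a|/\mu(1/|\hat b|)$, and the denominator tends to infinity. In either event,

$$|\hat b|=o_{\mathbb P}(T^{-1/2}+|\hat a|).\tag{5.13}$$

Put $a^*=-J_*^{-1}T^{-1}\sum Q^\top\sigma$. The martingale central limit theorem gives $\sqrt Ta^*\Rightarrow\mathcal N(0,J_*^{-1}V_*J_*^{-1})$. By (5.4), the first three derivatives of $a\mapsto\ell(u(a,0))$ are bounded by $CB$. For any random $a=o_{\mathbb P}(1)$, therefore,

$$L(a,0)=\tfrac T2(a-a^*)^\top J_*(a-a^*)-\tfrac T2a^{*\top}J_*a^*+o_{\mathbb P}(T|a|^2).$$

Next use $L(\hat a,\hat b)\le L(a^*,\hat b)$. By Lemma 5, (5.11) and (5.13),

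$$L(\hat a,0)-L(a^*,0)\le CT(|\hat a|+|a^*|)|\hat b|=o_{\mathbb P}(1+T|\hat a|^2).$$

The last two displays give $T|\hat a-a^*|^2=o_{\mathbb P}(1+T|\hat a|^2)$, whence $\hat a=a^*+o_{\mathbb P}(T^{-1/2})$. Then (5.13) gives $\hat b=o_{\mathbb P}(T^{-1/2})$. Hence $\hat\theta_T-\theta_0=Qa^*+o_{\mathbb P}(T^{-1/2})$, which is (3.2). The range of $Q$ has codimension $p-1$.

Finally, $T|\hat a||\hat b|=o_{\mathbb P}(1)$, so (5.12) gives $T\Psi(|\hat b|)=O_{\mathbb P}(A_T)$. In case (a) this means $\hat b=O_{\mathbb P}(\rho_T)$, because $\Psi(r)/r$ is nondecreasing. In case (b), use $\Psi(r)\ge cr^{1+\kappa}$ and take $\tau$ arbitrarily small. $\square$

**Proof of Note 3.2.** Let $\mathbb P$ and $\mathbb P'$ be the two laws. Let $\mathbb P''$ use the perturbed mean at those $(k,t)$ where $|b_T|R_{k,t}\le1/2$, and the true mean elsewhere. By (5.4) and (5.5),

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P'')=T\sum_k\mathbb E\big[n(e^u-1-u)\mathbf 1_{\{|b_T|R\le1/2\}}\big]\le CT\Psi(|b_T|)\to0,$$

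where $u=u(0,b_T)$. The laws $\mathbb P'$ and $\mathbb P''$ agree on the event $\{\max_{k,t}|b_T|R_{k,t}\le1/2\}$. By (5.5), its complement has $\mathbb P$-probability at most $CT\Psi(|b_T|)$. Pinsker's inequality completes the proof. $\square$

## 6 Conclusions

The Gaussian limit of DMM does not require contraction, fourth moments or independent sites. Under the assumptions of Theorem 3(a), the EQMLE has a Gaussian limit for every coefficient vector with delayed negative feedback. A finite first moment is exactly the condition for that limit to be nonsingular.

For other mixed sign patterns our results are partial. Theorem 3(b) assumes stationarity, mixing and a polynomial tail bound. It does not cover $\alpha_1<0$ or a tail index equal to one. We have also found the rate of the estimated ratios but not their limit law.
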